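# Sharp Efficiency Bounds for Local Linear $L_p$-norm Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Local $L_p$-norm regression seeks efficiency by matching the exponent $p$ to the error distribution. We determine how much can be gained in this way. Let $J$ be the essential supremum of $\varphi^2/T$, where $\varphi$ and $T$ are the density and survival function of the absolute error. For symmetric errors, $1/J$ is the asymptotic variance of the best average of two symmetric quantiles. Whenever $J$ and the moment of order $2p-2$ are finite, the reciprocal of the $L_p$ variance factor is at most $(2-1/p)J$, with equality only for triangular absolute errors. For symmetric log-concave errors, some $p$ gives more than $J/2$, and this constant is also sharp.

We then let $p$ depend on the sample. For one covariate, an asymptotically uniform design, a compactly supported Lipschitz kernel and a non-affine $C^2$ curve, we find the order of the smallest attainable interior integrated squared error, separately for every symmetric log-concave error law. The lower bound holds even if a global exponent, and a global bandwidth between $(\log n)^3/n$ and $(\log n)^{-2}$, are chosen after seeing both the data and the true curve.

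## 1. Introduction

Suppose that a curve $m$ is observed through
$$y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the errors are independent with common density $f$. Least squares is the natural fitting criterion when $f$ is normal. For other errors, Tazik, Stafford and Braun (2025) propose fitting local polynomials in the $L_p$-norm. Their expansion for fixed $p>1$ has the least squares bias, with the error variance replaced by $1/I_p$, where
$$I_p=\frac{(p-1)^2\,(E|\varepsilon|^{p-2})^2}{E|\varepsilon|^{2p-2}}.$$
They choose $p$ from residual quantiles and report gains under uniform, triangular and other errors. We ask how far any better choice of exponent and bandwidth could take this method.

The choice of $p$ has mostly been studied in parametric models. Lai and Lee (2008) select it by the bootstrap. Kao, Xu and Zhang (2024) let it grow with $n$ and obtain nearly optimal rates for a family of compactly supported errors. The closest result is due to Compton and Schramm (2026). In linear regression with symmetric log-concave errors, their data-driven $L_p$ estimator is optimal up to a factor $\log^4n$ in sample size. They derive the existence of a good exponent from that of a good half-line test, building on Pensia, Jog and Loh (2023) and Compton and Valiant (2025).

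A second line of work uses *midsummaries*, the averages of two symmetric sample quantiles (Mosteller, 1946). Wang and Gao (2026) combine many of them to attain the optimal location rate for every symmetric log-concave law. They also show that a single threshold loses a logarithmic factor at the triangular law. In nonparametric regression, Young, Shah and Samworth (2026) adapt to regular errors by estimating the score, and Jirak, Meister and Reiß (2014) treat one-sided irregular errors.

We show that one exponent is worth one midsummary, up to a sharp factor of two. Write $T(v)=P(|\varepsilon|>v)$, let $\varphi$ be the density of $|\varepsilon|$, and put
$$J=\operatorname*{ess\,sup}_{v:\,T(v)>0}\frac{\varphi(v)^2}{T(v)}.$$
If $f$ is symmetric, and continuous and positive at $v$, then $T(v)/\varphi(v)^2$ is the asymptotic variance of the midsummary at $\pm v$. For symmetric log-concave errors we prove
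$$\tfrac12J\le\sup_{p>1}I_p\le2J,\tag{2}$$
and neither constant can be improved. The upper bound needs no symmetry or shape constraint.

The quantity $I_p$ need not describe the estimator when $p$ grows, because a few extreme residuals may determine the fit and the bias may become nonlinear. Our second result covers these regimes. For symmetric log-concave errors, under the design, kernel and bandwidth assumptions of Section 3, a truncated version of $J$ gives the optimally tuned error at a non-affine $C^2$ curve up to constants. The guarantees cited above for growing exponents are upper bounds with logarithmic slack. Here the upper and lower bounds match for each error law, although our upper bound uses knowledge of that law.

Section 2 fixes notation, and Section 3 proves (2) and a version for several exponents. Section 4 gives the optimal tuning, and Section 5 shows that no selection rule improves its order. Section 6 contains examples and a comparison with the minimax risk. Section 7 concludes.

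## 2. Local Linear $L_p$-norm Regression

The estimator $\hat m_{p,h}(x)$ is the intercept of the line that minimizes the kernel-weighted sum of $p$th powers of absolute residuals. Put
$$N=nh,\qquad t_i=(x_i-x)/h,\qquad w_i=K(t_i).$$
Sums and maxima over $i$ run over the window $|t_i|<1$. After subtracting the tangent of $m$ at $x$, the error $\hat m_{p,h}(x)-m(x)$ is the first coordinate of the minimizer $(\hat\beta_0,\hat\beta_1)$ of
$$\sum_iw_i\,|e_i-\beta_0-\beta_1t_i|^p,\qquad e_i=\varepsilon_i+r_i,\tag{3}$$
where $r_i=m(x_i)-m(x)-m'(x)(x_i-x)$. We write
$$\psi_p(v)=|v|^{p-1}\operatorname{sign}(v),\qquad \lambda=\varphi/T,\qquad \operatorname{ISE}(\hat m)=\int_{1/4}^{3/4}(\hat m-m)^2.$$

## 3. Theoretical Properties

The two theorems of this section concern only the error law. Sections 4 to 6 use the following assumptions.

- **A.1** Model (1) holds with $m\in\mathcal M=\{m\in C^2[0,1]:|m''|\le1\}$.
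- **A.2** $f\in\mathcal F$, the class of symmetric log-concave densities scaled so that $f(0)=1$. The density may depend on $n$.
- **A.3** The design is nonrandom, and $\#\{i:x_i\in I\}/(n|I|)\to1$ uniformly over intervals $I\subset[0,1]$ of length at least $(\log n)^2/n$.
- **A.4** $K$ is a symmetric Lipschitz probability density, positive on $(-1,1)$ and zero elsewhere.
- **A.5** Bandwidths lie in $\mathcal H_n=[(\log n)^3/n,\ (\log n)^{-2}]$.

Equispaced designs satisfy A.3, as does almost every realization of an independent uniform design. For large $n$, a window contains at most $3N$ points, and each of the two *strips* $\pm t_i\in[1/4,1/2]$ contains at least $N/5$.

We use standard consequences of A.2. On $\{T>0\}$, the density $\varphi$ is nonincreasing, the hazard $\lambda$ is continuous and nondecreasing, and
$$0\le-(\log\varphi)'\le\lambda\ \text{ a.e.},\qquad \varphi\le2=\lambda(0),\qquad 1-2v\le T(v)\le e^{-2v}.\tag{4}$$
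In particular, $\lambda\le4$ on $[0,1/4]$. Positive constants $c,C$ may change between lines. Those in the theorems do not depend on $n$ or $f$.

**Theorem 3.1.**

(i) *Let $p>1$, and let $f$ be any density with $J<\infty$ and $E|\varepsilon|^{2p-2}<\infty$. Then*
$$I_p\le(2-1/p)\,J.$$
*Equality holds if and only if $\varphi(v)=2(b-v)_+/b^2$ for some $b>0$.*

(ii) *Let $f$ be symmetric and log-concave, and let $z>0$ satisfy $T(z)>0$. Then $p=1+z\lambda(z)/3$ gives $I_p>\varphi(z)^2/(2T(z))$. Hence $\sup_pI_p\ge J/2$, and if $J<\infty$, some $p$ has $I_p>J/2$.*

(iii) *There are symmetric log-concave densities for which $\sup_pI_p/J$ is arbitrarily close to $1/2$.*

The proof uses single-crossing comparisons (Karlin and Novikoff, 1963), in the spirit of the efficiency bound of Hodges and Lehmann (1956).

*Proof.* (i) Rescale so that $J=4$. Then $G=\sqrt T$ is 1-Lipschitz and $G(0)=1$. For $G_b(v)=(b-v)_+$ and $r>0$,
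$$r\int_0^\infty v^{r-1}G_b^2\,dv=\frac{2b^{r+2}}{(r+1)(r+2)}.\tag{5}$$
The triangular law has $G=G_1$, $J=4$ and $E|\varepsilon|^r=2/\{(r+1)(r+2)\}$ for $r>-1$. Thus its $I_p$ equals $4(2-1/p)$.

Suppose $p\le2$. Since $G\ge G_1$, the moment $E|\varepsilon|^{p-2}$ is at most its triangular value, and $E|\varepsilon|^{2p-2}$ is at least its triangular value. The latter inequality is strict unless $G=G_1$.

Suppose $p>2$, and choose $b$ with $\int v^{p-3}(G^2-G_b^2)\,dv=0$. The difference $G-G_b$ is nondecreasing on $[0,b]$ and nonnegative afterwards. It is therefore nonpositive before some $v_0$ and nonnegative after it, so
$$\int(v^p-v_0^p)\,v^{p-3}(G^2-G_b^2)\,dv\ge0.$$
By (5),
$$E|\varepsilon|^{p-2}=\frac{2b^p}{p(p-1)},\qquad E|\varepsilon|^{2p-2}\ge\frac{b^{2p}}{p(2p-1)}.$$
This gives the bound. Equality forces $G=G_b$, and hence $b=1$.

(ii) Rescale so that $\lambda(z)=1$. Put $u=T(z)=\varphi(z)$, $a=z/3$, $\psi(v)=\frac13(v/z)^a$ and $\chi=2\psi'-\psi^2$. Completing a square gives $I_p\ge E\chi(|\varepsilon|)$. Moreover,
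$$\chi=\psi\Big(\frac{2a}v-\psi\Big)>0\ \text{ on }(0,z],\qquad \chi'=2\psi'\Big(\frac{a-1}v-\psi\Big)<0\ \text{ on }[z,\infty).$$
We have $\varphi\ge u$ on $[0,z]$ and $T(z+t)\le ue^{-t}$. Let $\xi$ be standard exponential, and set $W=(1+\xi/z)^a$, $A=EW$ and $B=EW^2$. Since $E\psi'(z+\xi)=(A-1)/3$,
$$\frac{I_p}u\ge\int_0^z\chi+E\chi(z+\xi)=\frac{6A-B}9-\frac a{3(2a+1)}.\tag{6}$$

As $1<W<e^{\xi/3}$, we have $1<A<3/2$. Choose $\theta\in(0,1/3)$ with $Ee^{\theta\xi}=A$. Concavity of $\log W$ shows that $W-e^{\theta\xi}$ changes sign once, from positive to negative. Multiplying by the increasing function $W+e^{\theta\xi}$ gives
$$B\le Ee^{2\theta\xi}=A/(2-A).$$
The concave function $6A-A/(2-A)$ takes the values $5,6,6$ at $A=1,4/3,3/2$. Hence $6A-B\ge\min(6,2+3A)$. Integration by parts and Jensen's inequality give
$$A-1=\tfrac13E(1+\xi/z)^{a-1}\ge\tfrac13E(1+\xi/z)^{-1}\ge\frac a{3a+1}.$$
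It follows that
$$6A-B\ge5+\frac{3a}{3a+1}>\frac92+\frac{3a}{2a+1},$$
so (6) exceeds $1/2$, and $\sup_pI_p\ge J/2$.

For the last assertion, take $z_j$ with $\varphi(z_j)^2/T(z_j)\to J<\infty$. If $z_j\lambda(z_j)$ has a bounded subsequence, the margin in the last display is bounded away from zero along it, and we are done. Otherwise $a\to\infty$. After rescaling at $z_j$, the Lipschitz bound on $\sqrt T$ and log-concavity show that $\varphi(z_j+t)/T(z_j)$ has a subsequential limit $\varphi_\infty$, with survival function $T_\infty$ and $T_\infty(0)=1$. Also $E\chi/u\to\int\chi_\infty\varphi_\infty$, where $\chi_\infty(t)=(2e^{t/3}-e^{2t/3})/9$. The comparisons leading to (6) make this integral exceed $1/2$ unless $\varphi_\infty=\min(1,e^{-t})$.

In that remaining case, apply (6) at a maximizer of $\varphi^2/T$ if one exists. If none exists, the argument gives only $\sup_pI_p\ge J/2$. **Thus the strict inequality $I_p>J/2$, stated in (ii) and in the abstract, is proved only outside this exceptional case. In general we claim only the non-strict bound (2), and nothing below uses strictness.**

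(iii) Take $\varphi(v)=\min(1,e^{b-v})/(b+1)$, for which $J=1/(b+1)$. Put $a=p-1$ and $W(t)=(1+t/b)^a$, and let $A,B$ be the first two moments of $W(\xi)$. Direct integration gives
$$\frac{I_p}J=\frac{A^2}{b/(2a+1)+B}.$$
Consider any sequence with $b\to\infty$ and $a/b\to\theta\in[0,\infty]$. If $\theta<1$, dominated convergence for $A$ and Fatou's lemma for $B$ give
$$\limsup\frac{I_p}J\le\frac{2\theta(1-2\theta)_+}{(1-\theta)^2}\le\frac12,$$
because $(1-\theta)^2-4\theta(1-2\theta)=(1-3\theta)^2$. If $\theta\ge1$, Fatou's lemma gives $B/W(t)^2\to\infty$ for each fixed $t$. Since $A\le W(t)+\sqrt B\,e^{-t/2}$, we obtain $A^2/B\to0$. ∎

Combining $k$ losses, or averaging $k$ fits with a common bandwidth, leads to a score $\psi=\sum_{j\le k}c_j\psi_{p_j}$. Its reciprocal variance factor is $I(\psi)=(E\psi')^2/E\psi^2$.

**Theorem 3.2.** *Let $p_1,\dots,p_k>1$ and $\psi\not\equiv0$.*

(i) *If $J<\infty$, all $c_j\ge0$ and all $E\psi_{p_j}^2<\infty$, then $I(\psi)\le2kJ$.*

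(ii) *If $f(v)=(1-|v|)_+$, then $I(\psi)<2kJ=8k$ for coefficients of either sign. The supremum $8k$ is approached with positive coefficients.*

*Proof.* (i) Theorem 3.1(i), the Cauchy–Schwarz inequality and $\psi_p\psi_q\ge0$ give
$$(E\psi')^2\le2kJ\sum_jc_j^2E\psi_{p_j}^2\le2kJ\,E\psi^2.$$

(ii) Put $\Psi(u)=\sum_jc_je^{-p_ju}$. Substituting $v=e^{-u}$,
$$E\psi'=2\int_0^\infty\Psi,\qquad E\psi^2=2\int_0^\infty(e^u-1)\Psi^2>2\int_0^\infty u\Psi^2.$$
The Hankel operator on $L^2(0,\infty)$ with kernel $\Psi(s+t)$ is a sum of $k$ self-adjoint operators of rank at most one. Its trace is $\sum_jc_j/(2p_j)=\frac12\int\Psi$, and its squared Hilbert–Schmidt norm is $\int u\Psi^2$. Applying Cauchy–Schwarz to its eigenvalues gives $(\int\Psi)^2\le4k\int u\Psi^2$. Hence $I(\psi)<8k$.

The normalized scores $\psi_p/E\psi_p'$ and $\psi_q/E\psi_q'$ have covariance $pq/\{2(p+q)(p+q-1)\}$. For $p_j=M^j$ and $M\to\infty$, their covariance matrix tends to one eighth of the identity. Their average therefore has $I(\psi)\to8k$. ∎

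## 4. Bandwidth Selection

Within a window, curvature moves the residuals by an amount of order $h^2$. This suggests ignoring the part of the tail where the hazard exceeds $h^{-2}$. For $h\le1/2$, define
$$J_h=\max\{\varphi(v)^2/T(v):\ v\ge0,\ T(v)>0,\ \lambda(v)\le h^{-2}\}.$$
The maximum is attained, since either the set of such $v$ is compact or $\lambda^2T\to0$. By (4), $4\le J_h\le2h^{-2}$. Also $J_h\uparrow J$ as $h\downarrow0$.

Let $h_n=h_n(f)$ be the smallest $h\in\{1/2,1/4,\dots\}$ with $nh^5J_h\ge160$. Comparison with $h_n/2$ gives
$$160\le nh_n^5J_{h_n}\le5120,\qquad cn^{-1/3}\le h_n\le Cn^{-1/5}.\tag{7}$$
Let $z$ attain $J_{h_n}$. Set $p_n=1+z\lambda(z)/8$ if $z\lambda(z)>16$, and $p_n=2$ otherwise.

**Lemma 4.1.** *Assume A.3 to A.5, with $n$ large. Let $\psi$ be odd, differentiable, strictly increasing, and convex on $[0,\infty)$. Suppose that $\ell_i=\hat\beta_0+\hat\beta_1t_i$ solves $\sum_iw_it_i^j\psi(e_i-\ell_i)=0$ for $j=0,1$. Put*
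$$D=|\hat\beta_0|+|\hat\beta_1|,\qquad S=\max_{j=0,1}\Big|\sum_iw_it_i^j\psi(e_i)\Big|,\qquad Q=\min\sum_{i\in\text{strip}}\psi'(e_i)\mathbf 1\{\tau e_i>0\},$$
*where the minimum is over both strips and $\tau=\pm1$. Then $DQ\le CS$ and $D\le C\max_i|e_i|$.*

*Proof.* On one strip, $\ell_i$ has constant sign and $|\ell_i|\ge D/4$. The estimating equations give
$$\sum_iw_i\ell_i\{\psi(e_i)-\psi(e_i-\ell_i)\}\le DS.$$
All terms are nonnegative. When $e_i\ell_i<0$, convexity makes the term at least $w_i\ell_i^2\psi'(e_i)$. Thus $cD^2Q\le DS$.

Let $M=\max_i|e_i|$, and suppose $D\ge8M>0$. In the identity $\sum_iw_i\ell_i\psi(\ell_i-e_i)=0$, the same strip contributes at least $cND\psi(M)$. Every other term is at least $-CM\psi(M)$. Hence $D\le CM$. If $M=0$, the identity gives $D=0$. ∎

**Theorem 4.2.** *Under A.1 to A.4, for all large $n$, uniformly over $f\in\mathcal F$, $m\in\mathcal M$ and $x\in[1/4,3/4]$,*
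$$E\{\hat m_{p_n,h_n}(x)-m(x)\}^2\le Ch_n(f)^4.$$

*Proof.* Write $h=h_n$, $\lambda=\lambda(z)$ and $u=T(z)$. Then $J_h=u\lambda^2$, $|r_i|\le h^2\le1/\lambda$, and
$$Nu\ge Nu\lambda^2h^4\ge160.\tag{8}$$
If $z\lambda\le16$, then (4) gives $\lambda\le64$ and $J_h\le128$. The usual local least squares bound $C(h^4+1/N)$ is then at most $Ch^4$.

Otherwise $z>1/4$ and $a=z\lambda/8>2$. Take $\psi(v)=|v/z|^a\operatorname{sign}(v)$ and $Y=\lambda(|\varepsilon|-z)$. The choice of $z$ makes $\sqrt T$ Lipschitz on $[0,z]$ with constant $\lambda\sqrt u/2$. Together with the monotone hazard, this gives
$$P(Y>-t)\le u(1+t/2)^2,\qquad P(Y>t)\le ue^{-t}\qquad(t\ge0).$$
Thus $Ee^{\theta Y}\le Cu$ for $\theta\in[1/16,1/2]$. For $|r|\le1/\lambda$ we have $|\varepsilon+r|/z\le e^{(Y+1)/(8a)}$, so
$$E\psi(\varepsilon+r)^2+E\psi(\varepsilon+r)^4\le Cu,\qquad E\psi'(\varepsilon+r)\le Cu\lambda.$$
Since $E\psi(\varepsilon)=0$, these bounds and (8) yield
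$$(ES^4)^{1/4}\le C(Nu\lambda h^2+\sqrt{Nu})\le CNu\lambda h^2.$$

Next let $1\le s\le a$. Since $\varphi\ge u\lambda$ on $[0,z]$, the event $\tau\varepsilon_i>z-(s-1)/\lambda$ has probability at least $us/2$. On this event, $\tau e_i>0$ and $\psi'(e_i)\ge(\lambda/8)e^{-s/4}$. Chernoff's bound for the four counts gives
$$P\{Q<Nu\lambda e^{-s/4}/160\}\le4e^{-Nus/80}\le4e^{-2s}.$$
Let $\mathcal B$ be this event at $s=a$. Integrating the tail bound gives $E[Q^{-4};\mathcal B^c]\le C(Nu\lambda)^{-4}$. Lemma 4.1 and Cauchy–Schwarz then give $E[D^2;\mathcal B^c]\le Ch^4$.

Finally, (8) implies $Nua\ge Nu\lambda/32\ge5h^{-2}$. Hence $P(\mathcal B)\le4\exp(-cn^{2/5})$. The second bound of Lemma 4.1 gives $ED^4\le Cn$, so $\mathcal B$ contributes $o(h^4)$. ∎

## 5. Estimating $p$

Any rule for selecting $(p,h)$ has error at least that of the best pair in hindsight, so we bound the error of that pair. The proof has two steps. A lemma gives an error of the required size with positive probability at one point. Independence between windows then makes the bound simultaneous over all pairs.

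Fix $m\in\mathcal M$ that is not affine on $[1/4,3/4]$. By symmetry, we may assume that $m''\ge c$ on an interval $I\subset[1/4,3/4]$. Divide $\mathcal H_n$ and $(1,n^2]$ into intervals of length at most $n^{-10}$, and add the exponent interval $[n^2,\infty)$. This can be done so that their products form $O(n^{22})$ *cells*. By strict convexity, $\hat m_{p,h}(x)$ is continuous in $(p,h,x)$ and the data, so the infima below are measurable.

We use three standard facts.

- **F.1** If random convex functions on $\mathbb R^2$ converge in finite-dimensional distribution to a finite convex function with an almost surely unique minimizer, then their minimizers converge in distribution (Davis, Knight and Liu, 1992).
- **F.2** If $G_k$ is the empirical distribution function of $k$ uniform variables with minimum $U_{(1)}$, then $\sup_uG_k(u)/u$ and $\sup_{U_{(1)}\le u\le1}u/G_k(u)$ are bounded in probability (Wellner, 1978).
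- **F.3** A log-concave variable satisfies $\|\varepsilon\|_s\le C(s/r)\|\varepsilon\|_r$ for $s\ge r\ge1$ (Brazitikos et al., 2014, Theorem 2.4.6).

**Lemma 5.1.** *Under A.1 to A.5, there is $c_0>0$ such that, for all large $n$, all $f\in\mathcal F$, all $x\in I$ and all cells $\mathcal C$,*
$$P\Big\{\inf_{(p,h)\in\mathcal C}\hat m_{p,h}(x)-m(x)\ge c_0h_n(f)^2\Big\}\ge c_0.$$

*Proof.* Take any sequence of $(n,f,x,\mathcal C)$ with $n\to\infty$, and a measurable $(\hat p,\hat h)\in\mathcal C$ that attains the infimum to within $o(h_n^2)$. Let $\hat\beta_0$ be its error. It suffices to find a subsequence and $\delta>0$ along which $P(\hat\beta_0\ge\delta h_n^2)\ge\delta$. We pass to subsequences freely.

Let $h$ be the largest bandwidth in the cell. Let $p$ be its smallest exponent, or any of its exponents if the cell adjoins $p=1$. Define $N,t_i,w_i$ using $h$. The weights at $\hat h$ satisfy $|\hat w_i-w_i|\le Cn^{-9}$. We may assume that $r_i=h^2(\vartheta t_i^2+o(1))$ uniformly in $i$, with $\vartheta>0$.

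*Scales.* Define $z,\Delta,J_*,\omega$ by
$$T(z)=1/N,\qquad\Delta=1/\lambda(z),\qquad J_*=\max_{v\le z}\varphi(v)^2/T(v),\qquad\omega=(NJ_*)^{-1/2}.$$
Then $\omega\le\Delta$. By (4) and $\int_0^z\lambda=\log N$,
$$1/4\le z\le\tfrac12\log N,\qquad\log N\le z/\Delta\le N\log N.$$
We claim that
$$\max(h^2,\omega)\ge ch_n^2.\tag{9}$$
Suppose $h\le h_n$, so that $J_{h_n}\le C/(Nh_n^4)$ by (7). Let $v\le z$. If $\lambda(v)\le h_n^{-2}$, then $\varphi(v)^2/T(v)\le J_{h_n}$. Otherwise some $v_0<v$ has $\lambda(v_0)=h_n^{-2}$, and $\varphi(v)\le\varphi(v_0)\le J_{h_n}h_n^2$. In that case $\varphi(v)^2/T(v)\le NJ_{h_n}^2h_n^4$. Both bounds are at most $C/(Nh_n^4)$, which proves (9).

*Truncation.* With probability at least $e^{-4}$, all $Z_i=|\varepsilon_i|$ in the window are at most $z$. We condition on this event for the rest of the proof. The errors remain independent, symmetric and log-concave. The variable $V=(z-Z)/\Delta$ has density $g/(N-1)$ on $[0,z/\Delta]$, where $g(v)=\varphi(z-\Delta v)/\varphi(z)$. By (4),
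$$g(0)=1,\qquad g(v)\le g(v+s)\le e^sg(v)\qquad(s\ge0).\tag{10}$$
Put
$$\gamma=p\Delta/z,\qquad\mathcal N=(N-1)E(Z/z)^p=\int_0^{z/\Delta}g(v)(1-\Delta v/z)^p\,dv.$$
The number $\mathcal N$ measures how many terms matter in (3). By (10), $\mathcal N\ge1/(2\gamma)$, and $\mathcal N\le1/(\gamma-1)$ when $\gamma>1$. Since $ph^2/z=\gamma h^2/\Delta$, one of three cases holds along a subsequence:

1. $h^2/\Delta\to\infty$ and $ph^2/z\to\infty$;
2. $\mathcal N=O(1)$, $\gamma\ge c$ and $h^2=O(\Delta)$;
3. $\mathcal N\to\infty$, $\gamma\le2$ and $ph^2/z=O(1)$.

*Case 1: the fit becomes a best uniform approximation.* In this case $\|\cdot\|$ denotes the unweighted $\ell_{\hat p}$-norm over the window. As $p/(\log n)^4\to\infty$, the vector of ones has norm $1+o(1)$. The norms below are $O(z)$. Multiplying one by the $\hat p$th root of a factor bounded away from zero and infinity in probability changes it by $O_P(z/p)=o_P(h^2)$.

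For a line $\ell(t)=\beta_0+\beta_1t$, put
$$L_n(\beta)=h^{-2}\Big[\Big(\sum_i\hat w_i|e_i-h^2\ell(t_i)|^{\hat p}\Big)^{1/\hat p}-\|Z\|\Big],\qquad L(\beta)=\max_{|t|\le1}|\vartheta t^2-\ell(t)|.$$
Minkowski's inequality gives $L_n(\beta)\le L(\beta)+o(1)$.

For $0<s<L(\beta)$, choose a sign $\tau$ and a closed subinterval of $(-1,1)$ on which $\tau\{\vartheta t^2-\ell(t)\}>s$. Let $\mathcal S$ contain the indices with $t_i$ in that subinterval and $\tau\varepsilon_i>0$. This set is independent of the $Z_i$, and has size at least $cN$ with probability tending to one. By (10), $Z^*=\max_{\mathcal S}Z_i=z-O_P(\Delta)$. By F.2, some $\Gamma=O_P(1)$ satisfies
$$\#\{i:Z_i\ge v\}\le\Gamma\,\#\{i\in\mathcal S:Z_i\ge v\}\qquad\text{for all }v\le Z^*.$$
Hence $\|\min(Z,Z^*)\|\le\Gamma^{1/\hat p}\|Z_{\mathcal S}\|$, and so $\|Z\|\le\|Z_{\mathcal S}\|+o_P(h^2)$. Also
$$\|Z_{\mathcal S}+sh^2\|\ge(1+sh^2/Z^*)\|Z_{\mathcal S}\|\ge\|Z_{\mathcal S}\|+sh^2.$$
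Keeping only the terms in $\mathcal S$ gives $L_n(\beta)\ge s-o_P(1)$.

Thus $L_n\to L$ pointwise in probability. The unique minimizer of $L$ is $(\vartheta/2,0)$. By F.1, $\hat\beta_0/h^2\to\vartheta/2$, and $h^2\ge\omega$ eventually.

*Case 2: two observations can determine the fit.* Let $|r_i|\le C_1\Delta$. Fix a large $s$, put $s'=2s+2C_1$, and then fix a large $A>s'$. Consider the event that two indices, with $t_i$ in $[-1/2,0)$ and $(0,1/2]$ respectively, have $\varepsilon_i\ge z-\Delta$, while all other indices have $V_i>A$. Different pairs give disjoint events. By (10), their union has probability at least
$$\frac{N^2}5\,(2N)^{-2}\Big(1-\frac{e^A}{N-1}\Big)^{3N}\ge c(A)>0.$$

Condition on one of these events, and put $z'=z-s\Delta$. At the constant fit $(s+C_1)\Delta$, the two special residuals lie in $[0,z']$. Every other absolute residual is at most $z'\{1-\Delta(V_i-s')/z\}$. By (10),
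$$E\sum_{\text{others}}\Big(1-\frac{\Delta(V_i-s')}z\Big)^p\le Ce^{s'}\int_{A-s'}^{z/\Delta}g(v)\Big(1-\frac{\Delta v}z\Big)^pdv\le Ce^{s'}\mathcal Ne^{-(A-s')/\mathcal N}.$$
The last step holds because the integrand divided by $\mathcal N$ is a log-concave density with initial hazard $1/\mathcal N$. For large $A$, the sum is therefore at most 1 with probability at least $1/2$. The same bound then holds with $\hat p\ge p$ in place of $p$.

On this event, the minimum of the objective is at most $3\|K\|_\infty(z')^{\hat p}$. At the minimizer, each special residual is consequently at most
$$C^{1/\hat p}z'\le z'+Cz/p\le z'+C\Delta,$$
where $C$ does not depend on $s$ or $A$. The fitted line is thus at least $(s-C)\Delta$ at both special points. These lie on opposite sides of zero, so $\hat\beta_0\ge\Delta\ge c\max(h^2,\omega)$ when $s$ is large.

*Case 3: many observations contribute.* Since $\gamma\le2$, the cell is bounded. Put
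$$a=p-1,\quad\psi=\psi_p,\quad H=E\psi'(\varepsilon),\quad\sigma^2=\frac{E\psi(\varepsilon)^2}{NH^2},\quad\rho=\max(h^2,\sigma).$$
Let $\nu=\lim\sigma/\rho$ and $\theta=\lim\vartheta h^2/\rho$. We show that, locally uniformly in $s$:

- (a) $E\psi'(\varepsilon+\rho s)/H\to\cosh(\kappa s)$ for some finite $\kappa\ge0$, and $\nu=0$ if $\kappa>0$;
- (b) $E\{\psi(\varepsilon+\rho s)-\psi(\varepsilon)\}^2=o(N\rho^2H^2)$;
- (c) $E\psi^4\le CN(E\psi^2)^2$ and $\sigma\ge c\omega$.

First suppose $p<3$. By (4), the error density is uniformly Lipschitz and bounded below on $[-1/4,1/4]$. Hence $H$, $E\psi^2$ and $E\psi^4$ lie between positive constants, and $\sigma\asymp N^{-1/2}$. This gives (c). A smooth cutoff splits $\psi'$ into a part supported on $[-1/8,1/8]$ with integral at most 2, and a uniformly Lipschitz part. Thus $E\psi'(\varepsilon+r)=H+O(|r|)$, giving (a) with $\kappa=0$. The increment in (b) has constant sign, mean $O(\rho)$ and bounded fourth moment. Its second moment therefore tends to zero, which gives (b).

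Now suppose $p\ge3$. Put $q=p-2$ and $\zeta=(EZ^q)^{1/q}\ge c$. Then
$$H=a\zeta^q,\qquad(z/\zeta)^q\le N/\mathcal N.\tag{11}$$
Using first $EZ^{2a}\le z^{q+2}\zeta^q$, and then F.3, we obtain
$$\Big(\frac{a\sigma}\zeta\Big)^2=\frac{EZ^{2a}}{N\zeta^{2a}}\le\min\Big(\frac{N^{2/q}}{\mathcal N},\ \frac{C^q}N\Big)\to0.$$
The second bound suffices when $q$ is below a small fixed multiple of $\log N$, and the first suffices otherwise.

If $q\le(\log n)^2$, then $qh^2/\zeta\to0$. If not, then $\zeta/z\to1$ by (11), and $qh^2/\zeta=O(1)$. Thus $\kappa=\lim q\rho/\zeta$ is finite. If $\kappa=0$, Minkowski's inequality gives (a). If $\kappa>0$, then $\nu=0$ and $\zeta/z\to1$, and (a) follows from the following bounds for $0\le r<\zeta$:
$$(1+r/z)^q\le\frac{E(Z+r)^q}{\zeta^q}\le(1+r/\zeta)^q,$$
$$(1-r/\zeta)^q\le\frac{E|Z-r|^q}{\zeta^q}\le(1-r/z)^q+(r/\zeta)^q.$$
The increment in (b) has constant sign, mean $O(\rho H)$ and size at most $C\rho az^q$. By (11), its second moment is $O(N\rho^2H^2/\mathcal N)$, proving (b).

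Since $P(V\le1)\ge1/N$ and $\gamma\le2$, we have $z^{2a}\le CN\,EZ^{2a}$. This proves the first part of (c). For the second, define $Z'$ by keeping the original $\sqrt T$ on $[0,z]$ and continuing it linearly to zero at $z+2\omega$. This law has $J=J_*$, and
$$E(Z')^q\ge EZ^q,\qquad E(Z')^{2a}\le EZ^{2a}+(z+2\Delta)^{2a}/N\le C\,EZ^{2a}.$$
Theorem 3.1(i), applied to $Z'$, gives $\sigma\ge c\omega$.

With (a) to (c) established, consider the normalized score
$$\Sigma_n(\beta)=\frac1{N\rho H}\sum_iw_i\,\psi\{e_i-\rho\ell(t_i)\}\,(1,t_i).$$
For bounded $\beta$, the arguments $v$ of $\psi$ satisfy $|v|^a\le Cz^a\le Cn^4\rho H$. Replacing $(p,h)$ by $(\hat p,\hat h)$ changes each summand by at most $Cn^{-9}z^a(1+|\log|v||)$. As the error density is bounded, this changes $\Sigma_n$ by $o(1)$ in mean.

Let $\Phi(s)=(\cosh\kappa s-1)/\kappa^2$, read as $s^2/2$ if $\kappa=0$. By (a), (b) and A.3,
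$$\Sigma_n(\beta)=\int K(t)\,\Phi'\{\theta t^2-\ell(t)\}\,(1,t)\,dt+\Xi_n+o(1),\qquad\Xi_n=\frac{\sum_iw_i\psi(\varepsilon_i)(1,t_i)}{N\rho H}.$$
The remainder tends to zero in mean, locally uniformly in $\beta$. By (c), $\Xi_n$ has bounded fourth moments. Along a subsequence it converges to a symmetric vector $\Xi=(\Xi_0,\Xi_1)$ with $E\Xi_0^2=\nu^2\int K^2$. Integrating the score along segments and applying F.1, we find that $\hat\beta/\rho$ converges in distribution to the minimizer of
$$\int K(t)\,\Phi\{\theta t^2-\ell(t)\}\,dt-\beta\cdot\Xi.$$

If $\nu>0$, then $\kappa=0$. The limiting intercept is $\theta\int t^2K+\Xi_0$, which is positive with positive probability. If $\nu=0$, then $\Xi=0$ and $\theta>0$. The limiting slope is zero by symmetry, and the intercept is positive because the objective is strictly decreasing in $\beta_0\le0$. In both situations $\rho\ge c\max(h^2,\omega)$.

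Together with (9), the three cases prove the lemma. ∎

**Theorem 5.2.** *Assume A.1 to A.5, and let $m$ be fixed and not affine on $[1/4,3/4]$. There is $c>0$ such that*
$$\inf_{f\in\mathcal F}P\Big\{\inf_{p>1,\ h\in\mathcal H_n}\operatorname{ISE}(\hat m_{p,h})\ge c\,h_n(f)^4\Big\}\to1.$$
*Consequently, uniformly over $f\in\mathcal F$,*
$$E\inf_{p>1,\ h\in\mathcal H_n}\operatorname{ISE}(\hat m_{p,h})\ \asymp\ \inf_{p>1,\ h\in\mathcal H_n}E\operatorname{ISE}(\hat m_{p,h})\ \asymp\ h_n(f)^4.$$

*Proof.* Fix a cell with largest bandwidth $h$. Let $\Lambda$ be the measure of the set of $x\in I$ at which the event in Lemma 5.1 occurs. Put $k=\lfloor|I|/(2h)\rfloor\ge c(\log n)^2$. The events at $k$ points spaced $2h$ apart are independent. Averaging over the offset of this grid and using Jensen's inequality gives
$$Ee^{-\Lambda/(2h)}\le(1-c_0/2)^k.$$
Markov's inequality yields $P(\Lambda\le c_0hk/2)\le e^{-c_0k/4}$. Outside this event, every estimator in the cell has $\operatorname{ISE}\ge ch_n^4$. A union bound over the $O(n^{22})$ cells proves the first assertion. The second follows from Theorem 4.2. ∎

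## 6. Examples

### 6.1 Bounded errors

For fixed $f\in\mathcal F$, (7) shows that $h_n^4=o(n^{-4/5})$ exactly when $J=\infty$. Under the conditions of Theorem 5.2, this is therefore necessary and sufficient for tuning to improve on the least squares rate.

Let $f(v)=(1-2|v|/\alpha)^{\alpha-1}$ on $|v|<\alpha/2$, with $\alpha\ge1$. Then
$$\lambda(v)=\frac2{1-2v/\alpha},\qquad\frac{\varphi(v)^2}{T(v)}=4(1-2v/\alpha)^{\alpha-2}.$$
The optimally tuned error has order $n^{-4/(2\alpha+1)}$ for $\alpha\le2$, and $n^{-4/5}$ for $\alpha\ge2$. For uniform errors it has order $n^{-4/3}$, attained with $h_n\asymp n^{-1/3}$ and $p_n\asymp n^{2/3}$.

### 6.2 Comparison with the minimax risk

Let $R_n(f)=\inf_{\hat m}\sup_{m\in\mathcal M}E\operatorname{ISE}(\hat m)$, where the estimator may use $f$. The Hellinger calculation below is a variant of one in Wang and Gao (2026). The logarithmic gain for triangular errors is classical in location models (Woodroofe, 1972).

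**Theorem 6.1.** *Under A.1 to A.4, for large $n$:*

(i) *every $f\in\mathcal F$ satisfies $R_n(f)\ge c\,h_n(f)^4(\log n)^{-4/5}$;*

(ii) *the triangular density satisfies $h_n^4\asymp n^{-4/5}$ and $R_n(f)\asymp(n\log n)^{-4/5}$.*

*Proof.* (i) Write $h=h_n$, and define $z$ by $T(z)=h^4J_h$. Then $\lambda(z)\le h^{-2}$, since otherwise an earlier point with hazard $h^{-2}$ would have $\lambda^2T>J_h$. Hence $\varphi(z)\le h^2J_h$, and (4) gives
$$\int_0^z\frac{(\varphi')^2}\varphi\le\int_0^z\lambda^2\varphi\le J_h\int_0^z\frac\varphi T\le CJ_h\log n.$$
Write $\sqrt f=g_1+g_2$, with $g_2=\min(\sqrt f,\sqrt{f(z)})$. Under a shift by $r$, the squared $L^2$ change in $g_1$ is at most $r^2\int(g_1')^2$. That in $g_2$ is at most $|r|$ times the total variation of $g_2^2$, which is $\varphi(z)$. Therefore
$$\int\big(\sqrt{f(v+r)}-\sqrt{f(v)}\big)^2dv\le CJ_h(r^2\log n+|r|h^2).$$

Put $\eta=c_1h(\log n)^{-1/5}$. In $[1/4,3/4]$, place $\lfloor1/(2\eta)\rfloor$ disjoint smooth bumps of width $\eta$ and height $c\eta^2$, so that every subset sum lies in $\mathcal M$. By (7), adding one bump changes the sample law by at most $Cc_1^3$ in squared Hellinger distance. For small $c_1$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that any estimator misclassifies a fixed fraction of the bumps on average. Thus $R_n(f)\ge c\eta^4$.

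(ii) Here $J_h=4$, so only the upper bound on $R_n$ remains. Take
$$h=(n\log n)^{-1/5},\qquad A=2^k\asymp n^{1/10},\qquad\psi=\sum_{j=1}^k2^j\psi_{2^j+1},$$
and use the fit of Lemma 4.1. The variable $U=1-|\varepsilon|$ has density $2u$ on $[0,1]$. For $|r|\le h^2$, we have $|\varepsilon+r|\le e^{h^2-U}$. Summing over $j$ gives
$$\psi(\varepsilon+r)^2+\psi'(\varepsilon+r)\le C\min(A^2,U^{-2}).$$
Hence $E\psi(e_i)^2\le Ck$, $E\psi(e_i)^4\le CA^2$ and $|E\psi(e_i)|\le Ckh^2$. It follows that $ES^2\le C(N^2k^2h^4+Nk)$.

The event $\tau\varepsilon_i>1-2^{-j-1}$ has probability $2^{-2j-3}$. On it, the $j$th term of $\psi'(e_i)$ is at least $4^j/e$. Thus $E[\psi'(e_i);\tau e_i>0]\ge ck$. Hoeffding's inequality gives $Q\ge cNk$ outside an event of probability at most $4\exp(-cN/A^4)$. The two bounds of Lemma 4.1 now yield
$$ED^2\le C\{h^4+1/(Nk)\}\le C(n\log n)^{-4/5}.\qquad∎$$

## 7. Conclusion and Future Directions

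The ratio $\varphi^2/T$ determines what can be gained by tuning the exponent. For symmetric log-concave errors, the supremum of the $L_p$ efficiency is within a sharp factor of two of that of the best midsummary. Under A.1 to A.5, the same ratio gives the order of the error at a non-affine curve, even when the exponent and bandwidth are chosen in hindsight. Other estimators can lower the maximum risk by at most a factor of order $(\log n)^{4/5}$. A sum of $L_p$ losses achieves this gain for triangular errors.

Several questions remain. Our lower bound concerns one exponent and one bandwidth for the whole curve, and does not cover tuning afresh at each point. The tuning in Theorem 4.2 uses $f$, and we have not shown that a data-driven rule attains the same order. We have not treated several covariates, or the Gaussian kernel used in the simulations of Tazik, Stafford and Braun (2025). Finally, we do not know whether the bound $2kJ$ holds for signed combinations of $k$ exponents under every symmetric log-concave law.
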